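# The Best Conditioning Attainable by Shor's R-algorithm on Quadratics

Claude

*Autonomous unpublished manuscript*

**Key words:** Shor's r-algorithm, space dilation, condition number, variable metric, self-similarity.

**AMS Subject Classification:** 90C30, 65K05, 65F35

**Abstract**

When Shor's r-algorithm is applied with an exact line search to a strictly convex quadratic, its changes of variables are observed to remove ill-conditioning. We ask how much must remain. In dimension $n\ge3$, consider the infimum, over all nonterminating runs, of the upper limit of the condition numbers of the transformed Hessians. We prove that for each fixed dilation parameter $\gamma\in(0,1)$ this quantity has order exactly $\sqrt n$, with constants depending on $\gamma$. For fixed $n$ it tends to $\sqrt{n-1}$ as $\gamma\to0$, ruling out the limit 1 that Burke, Lewis and Overton thought possible. The upper bounds come from self-similar runs, which we construct for all such $n$ and $\gamma$.

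## 1 Introduction

Shor's r-algorithm [Sho85, Section 3.6] follows each steepest descent step with a dilation of the space, whose strength is set by a parameter $\gamma\in(0,1)$. On a strictly convex quadratic in $n$ variables it thus produces a sequence of transformed Hessians $A_k$. Burke, Lewis and Overton [BLO08] studied the condition numbers $\kappa(A_k)$ under an exact line search. They proved boundedness for $n=2$ and $\gamma=1/2$, and conjectured a general bound $\limsup_k\kappa(A_k)\le\rho(n,\gamma)$. They also suggested that $\rho(n,\gamma)$ might tend to 1 as $\gamma\to0$, so that gentle dilations would eventually learn the Hessian almost perfectly, up to scale.

For quasi-Newton methods, the limiting behaviour of the metric is a classical subject [GP83]. Less is known for space dilation. Krutikov and Samoilenko [KS18] estimate the rate of convergence of a related method on strongly convex functions, and Guo and Lewis [GL18] compare Shor and BFGS rescaling experimentally. We know of no earlier lower bound on $\limsup_k\kappa(A_k)$ that holds for all runs and grows with the dimension.

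This paper studies the *best* conditioning that the algorithm can sustain. Let $\kappa_*(n,\gamma)$ be the infimum of $\limsup_k\kappa(A_k)$ over all strictly convex quadratics and all starting points from which the algorithm, with exact line search, does not terminate. For $n\ge3$ we prove
$$
c(\gamma)\sqrt n\;\le\;\kappa_*(n,\gamma)\;\le\;\frac{1+\sqrt n}{1-\sqrt{\gamma(2-\gamma)}}
\qquad\text{and}\qquad
\lim_{\gamma\to0}\kappa_*(n,\gamma)=\sqrt{n-1},
$$
where $c(\gamma)>0$. Thus in high dimensions the method makes even a nearly perfectly conditioned problem ill-conditioned. The runs that give the upper bounds repeat themselves at every step, up to scaling and an orthogonal transformation. For fixed $\gamma$, their function values decrease by a constant factor $1-\Theta(n^{-1/2})$ per step.

## 2 The conditioning of the r-algorithm

Starting from $x_0\in\mathbf R^n$ and $B_0=I$, the algorithm computes
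$$
x_{k+1}=x_k-t_kB_kB_k^T\nabla f(x_k),\qquad B_{k+1}=B_k(I-\gamma r_{k+1}r_{k+1}^T),
$$
where $r_{k+1}$ is the unit vector along $B_k^T(\nabla f(x_{k+1})-\nabla f(x_k))$. Two assumptions are in force from now on.

**Objective:** $f(x)=\frac12x^TAx$, with $A$ symmetric positive definite and $n\ge3$.

**Line search:** $t_k$ is the exact minimizing step.

A *run* is such a sequence with all $x_k\ne0$. We write
$$
A_k=B_k^TAB_k,\qquad \beta=1-\gamma,\qquad \alpha=1/\beta,\qquad L=\log\alpha^2 .
$$

It helps to use variables in which the dilation is additive. Put $y_k=A^{1/2}x_k$ and $G_k=(A^{1/2}B_kB_k^TA^{1/2})^{-1}$, so that $f(x_k)=\frac12\|y_k\|^2$ and $\kappa(G_k)=\kappa(A_k)$. Let $s_k$ be the unit vector along $G_k^{-1}y_k$. Then $t_k=s_k^TG_ks_k$, and $y_{k+1}=y_k-t_kG_k^{-1}y_k$ points along $(G_k-t_kI)s_k$. Since $r_{k+1}$ is parallel to $B_k^TA^{1/2}s_k$, the Sherman–Morrison formula gives the following rule, in which a subscript $+$ marks the next step.

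**Inverse matrix iteration** *Given a positive-definite matrix $G$ and a unit vector $s$, set*
$$
t=s^TGs,\qquad \sigma=\frac{\alpha^2-1}{s^TG^{-1}s},\qquad \theta=t+\sigma,\qquad G_+=G+\sigma ss^T,
$$
*and let $s_+$ be the unit vector along $G_+^{-1}(G-tI)s=(I-\theta G_+^{-1})s$.*

Any pair $(G,s)$ can serve as the initial pair, on taking $A=G^{-1}$ and $y_0=Gs$. We have
$$
\det G_+=\alpha^2\det G,\qquad G\preceq G_+\preceq\alpha^2G,\qquad \theta\le\alpha^2t,\qquad \sigma=\frac{1-\beta^2}{s^TG_+^{-1}s}.\tag{1}
$$

Call a run *$K$-bounded* if $\kappa(A_k)\le K$ for all large $k$. After discarding finitely many steps, we may suppose the bound holds for all $k$. Let $\Lambda_k$ be the largest eigenvalue of $G_k$, and let $\tau_k=\log(\Lambda_{k+1}/\Lambda_k)\ge0$.

**Proposition 2.1** *In a $K$-bounded run, $s_k$ is a cyclic vector for both $G_k$ and $G_{k+1}$, and*
$$
\lim_{N\to\infty}\frac1N\sum_{k<N}\tau_k=\frac Ln.\tag{2}
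$$

**Proof** The vector $s_k$ generates the same Krylov space $\mathcal K_k$ under $G_k$ and $G_{k+1}$. This space contains $s_{k+1}$, so $\mathcal K_{k+1}\subseteq\mathcal K_k$. If some $\mathcal K_j$ were proper, all later matrices would agree on the invariant subspace $\mathcal K_j^\perp$, and so share an eigenvalue. Since $\det G_k\to\infty$, this contradicts $K$-boundedness. Finally, (2) follows from (1) and $1\le\Lambda_k/(\det G_k)^{1/n}\le K$. □

Both lower bounds come from showing that, when $K$ is small, $\Lambda_k$ grows faster than (2) allows. The motivation is Akaike's theorem [Aka59] that steepest descent eventually zigzags in the plane of the two extreme eigenvectors. In such a zigzag, the largest eigenvalue of $G$ would receive at least a fraction $1/(1+K^2)$ of the dilation, whereas (2) allows it only $1/n$. The difficulty is that the dilations disturb the zigzag, and the top eigenvector may for a time be almost orthogonal to the search directions.

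We need some notation for a pair $(G,s)$ with $s$ cyclic and $\kappa(G)\le K$. Put $b=\|(G-tI)s\|$. In an orthonormal basis beginning with $e_1=s$ and $e_2=(G-tI)s/b$,
$$
G=\begin{bmatrix}t&b&0\\ b&a&m^T\\ 0&m&M\end{bmatrix}.
$$
Cyclicity implies that $m\ne0$ and that the largest eigenvalue $\Lambda$ is simple and exceeds both $t$ and the eigenvalues of $M$. Define
$$
\chi=\Lambda-t,\qquad R=b^2/\chi^2,\qquad Z_j=m^T(\Lambda I-M)^{-j}m,\qquad W=1+R+Z_2 .
$$
The eigenvalue equation gives the top unit eigenvector $v$, together with an identity:
$$
v=W^{-1/2}\big(b/\chi,\;1,\;(\Lambda I-M)^{-1}m\big),\qquad \frac1\chi=\frac{\Lambda-a-Z_1}{b^2}.\tag{3}
$$
In particular, $b^2=\chi^2v_1^2W$. We use the scale-invariant quantities
$$
T=\frac t\chi,\qquad \delta=\frac{t^2}{b^2},\qquad w=\frac{\Lambda(v^Ts)^2}{t},\qquad \mu=\frac{\Lambda^2s^TG^{-1}s}{t},
$$
$$
P=\frac{1+R}{W},\qquad E=\frac{\Lambda Z_3}{W},\qquad F=E+\frac{(1-w)^2T}{w}.
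$$
Here $\delta$ is the squared cotangent of the angle between $s$ and $Gs$, and $P=v_1^2+v_2^2$ is the squared length of the projection of $v$ on their span.

**Proposition 2.2** *We have $0<w\le1$ and*
$$
1/K\le T\le\delta,\qquad \mu\le w+(1-w)K^2,\qquad \mu\delta\le2\delta+2K/w .
$$

**Proof** Let $G$ have eigenvalues $g_i$, and let $s_i$ be the corresponding coordinates of $s$. Let the random variable $\lambda\in[1,K]$ equal $\Lambda/g_i$ with probability $g_is_i^2/t$. It equals 1 with probability $w$. Writing $\langle\cdot\rangle$ for expectation,
$$
\langle\lambda\rangle=1+1/T,\qquad \langle\lambda\rangle\langle\lambda^{-1}\rangle=1+1/\delta,\qquad \langle\lambda^2\rangle=\mu .
$$
All but the last inequality follow. For that one, take an independent copy $\lambda'$ of $\lambda$:
$$
\frac1\delta=\frac12\Big\langle\frac{(\lambda-\lambda')^2}{\lambda\lambda'}\Big\rangle\ge\frac wK\langle(\lambda-1)^2\rangle\ge\frac wK\Big(\frac\mu2-1\Big).\qquad\square
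$$

We split each step of a $K$-bounded run into a dilation $(G,s)\mapsto(G_+,s)$ and a change of direction $(G_+,s)\mapsto(G_+,s_+)$. A tilde marks quantities belonging to the intermediate pair, and $\Delta=\tilde\Lambda-\Lambda$. The two formulas for $\sigma$ give
$$
\frac{\sigma v_1^2}{\Lambda}=(\alpha^2-1)\frac w\mu,\qquad \frac{\sigma\theta}{\tilde\Lambda^2}=\frac{1-\beta^2}{\tilde\mu}.\tag{4}
$$

**Proposition 2.3** *The dilation has the following properties.*

(a) $\sigma v_1^2\le\Delta\le\sigma\tilde v_1^2$.

(b) $1/\tilde\chi\le1/\chi+\Delta/(\chi^2v_1^2)$.

(c) $\tilde E\le E$. *If $X=E-1>0$, then* $E-\tilde E\ge\frac12\min\{X,X^2\tau\}$.

(d) $\log(\tilde P/P)\ge2\tilde E\tau$.

**Proof** Raise the top left entry of $G$ continuously from $t$ to $\theta$. The largest eigenvalue is a convex function of this entry with derivative $v_1^2>0$, which gives (a).

Now parametrize the path by $\Lambda$, so that $Z_j'=-jZ_{j+1}$. By (3), $1/\chi$ is increasing and concave, with derivative $(1+Z_2)/b^2\le1/(\chi^2v_1^2)$. This gives (b), and also $R'>0$.

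The Cauchy–Schwarz inequality, $M\succ0$ and $Z_2\le W$ imply
$$
\Lambda Z_4/Z_3\ge\Lambda Z_3/Z_2\ge\max\{1,E\}.
$$
Since $W'=R'-2Z_3$, we deduce
$$
\frac{d\log E}{d\log\Lambda}\le1-3\max\{1,E\}+2E\le-\max\{E-1,0\}.
$$
Thus $E$ is nonincreasing, and $dE/d\log\Lambda\le-(E-1)^2$ while $E>1$. Integration gives $\tilde E-1\le X/(1+X\tau)$, and (c) follows. Lastly,
$$
\frac{d\log P}{d\log\Lambda}=\Lambda\Big(\frac{R'}{1+R}-\frac{R'-2Z_3}{W}\Big)\ge2E\ge2\tilde E,
$$
which gives (d). □

In the next result, the inequality $\delta_+\le\tilde\delta$ is the classical monotonicity of the steepest descent ratio; see [Aka59].

**Proposition 2.4** *We have*
$$
F_+=\tilde E+\tilde w\tilde T,\qquad \delta_+\le\tilde\delta\le\alpha^4\delta,\qquad
\frac{P_+/\delta_+}{\tilde P/\tilde\delta}\ge1+\frac{2(1-\tilde P)^2}{K\tilde P\tilde E}.
$$

**Proof** For $y\in\operatorname{span}\{e_1,e_2\}$ with $v^Ty\neq0$, put $u=y/(v^Ty)-v$. Then $u\perp v$, and because $v_2\ne0$, the system $(\Lambda I-G)z=u$ has a solution with $z_2=0$. The block form of $G$ therefore gives, with $\dagger$ denoting the pseudoinverse,
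$$
\Lambda\,u^T(\Lambda I-G)^\dagger u=\Lambda\,u^Tz=E+\Lambda u_1^2/\chi .
$$
The left side depends only on $G$ and the direction of $y$. For $y=Gs$ we have $u_1=v_1(1-w)/w$, and the value is $F$. For $y=e_2$ we have $u_1=-v_1$, and the value is $E+wT$. Apply the first evaluation to $(G_+,s_+)$ and the second to $(G_+,s)$. Since $G_+s_+$ is parallel to $e_2$, the formula for $F_+$ follows.

Next put $h=(b/\theta,\,0,\,M^{-1}m)$. The vector $G_+(e_2-h)$ is parallel to $e_2$, so $s_+$ is parallel to $e_2-h$. Hence
$$
1/\delta_+=\|h\|^2\ge b^2/\theta^2=1/\tilde\delta,
$$
while $\tilde\delta\le\alpha^4\delta$ by (1). The span of $s_+$ and $G_+s_+$ has orthogonal basis $e_2,h$, so
$$
P_+/\delta_+=\tilde v_2^2/\delta_++(\tilde v^Th)^2 .
$$
As $M\prec\tilde\Lambda I$, formula (3) gives $\tilde v^Th\ge\tilde v_1b/\theta+\tilde v_2\tilde Z_1/\tilde\Lambda$. Squaring, and using $\tilde v_1=\tilde v_2b/\tilde\chi$, we obtain
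$$
\frac{P_+/\delta_+}{\tilde P/\tilde\delta}\ge1+\frac{2\tilde T\tilde Z_1}{\tilde\Lambda(1+\tilde R)}.
$$
It remains to note that $\tilde T\ge1/K$ and that, for any pair,
$$
\frac{EZ_1}{\Lambda(1+R)}=\frac{Z_1Z_3}{W(1+R)}\ge\frac{Z_2^2}{W(1+R)}=\frac{(1-P)^2}{P}.\qquad\square
$$

We can now prove the lower bound for fixed $\gamma$.

**Theorem 2.5** *Every $K$-bounded run satisfies $K\ge c(\gamma)\sqrt n$. The constant $c(\gamma)>0$ depends only on $\gamma$, and is bounded away from zero on compact subsets of $(0,1)$.*

**Proof** Here $c$ and $C$ denote positive constants that depend only on $\gamma$, continuously, and may change from line to line. Set
$$
\eta=\frac{\beta^4}{12},\qquad \epsilon=\frac1{4(1+\alpha^2)^2},\qquad U=K+F+\epsilon\delta .
$$
We claim that every step satisfies
$$
\log(U_+/U)\le C\tau-c/K^2.\tag{5}
$$
Since $U\ge1$, averaging (5) and using (2) gives $c/K^2\le CL/n$, which proves the theorem.

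*Case 1: $\Delta\ge\eta\sigma\theta/\tilde\Lambda$.* Proposition 2.3(a) gives $\tilde w\ge\eta$, and (4) gives
$$
\tau\ge\Delta/\tilde\Lambda\ge c/\tilde\mu\ge c/K^2 .
$$
By Propositions 2.2–2.4,
$$
U_+-U\le\tilde T+\epsilon\tilde\delta\le2\tilde\delta,\qquad \tilde\mu\tilde\delta\le2\alpha^4\delta+2K/\eta\le CU .
$$
Thus $\log(U_+/U)\le C/\tilde\mu\le C\tau$. Adding $\tau-c/K^2\ge0$ to the right side proves (5).

*Case 2: $\Delta<\eta\sigma\theta/\tilde\Lambda$.* Now Proposition 2.3(a) gives $w\le\eta\alpha^2\le1/12$. Also $\Delta<\sigma/2$ and $0<\tilde\chi=\chi+\Delta-\sigma$, so $\sigma\le2\chi$. Put
$$
S=\frac Tw=\frac{t^2}{\Lambda\chi v_1^2}.
$$
By Proposition 2.3(b),
$$
\tilde T\le\frac\theta\chi+\frac{\theta\Delta}{\chi^2v_1^2}\le\alpha^2wS+2\eta\alpha^4S\le\frac S4 .
$$
Since $b^2\ge\chi^2v_1^2$ and $\Lambda=t+\chi$,
$$
\tilde\delta-\delta=\frac{\sigma(t+\theta)}{b^2}\le(1+\alpha^2)\Big(\frac\sigma\chi+\frac\sigma t\Big)S\le(1+\alpha^2)^2S .
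$$
Using Proposition 2.4 and $(1-w)^2\ge3/4$, we conclude that
$$
D:=U-U_+\ge E-\tilde E+S/4 .
$$

We now bound each term on the right side of $U\le K+E+S+\delta$ by $CK^2D$. We have $1/K\le S\le4D$, which handles $K$ and $S$. Since $\sigma\ge(\alpha^2-1)\Lambda/K$,
$$
\delta\le S\Lambda/\chi\le2S\Lambda/\sigma\le CKD .
$$
If $E\le1$, then $E\le4KD$. Otherwise put $X=E-1$. By (1), (4) and Proposition 2.3(a), $\tau\ge\Delta/\tilde\Lambda\ge(1-\beta^2)w/\mu$, so $S\tau\ge c/K^3$. Proposition 2.3(c) then yields
$$
D\ge\min\Big\{\frac X2,\frac{X^2\tau+S}{4}\Big\}\ge\frac X2\min\{1,\sqrt{S\tau}\}\ge cXK^{-3/2}.
$$
In all cases $U\le CK^2D$. Hence $\log(U_+/U)\le-D/U\le-c/K^2$, proving (5). □

For small $\gamma$, a different potential function gives the sharp constant.

**Theorem 2.6** *There is a constant $C(K)$, depending only on $K$, such that every $K$-bounded run satisfies*
$$
\frac1n\ge\frac1{1+K^2}-C(K)L^{1/6}.
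$$

**Proof** Here $c$ and $C$ depend only on $K$. By enlarging $C(K)$, we may assume that $L$ is small.

We first estimate the growth of $\Lambda$ over two steps. Write $(G,s)=(G_k,s_k)$, and consider
$$
u=(-b/\theta,\,1,\,-M^{-1}m),\qquad \hat u=(-b/t,\,1,\,-M^{-1}m).
$$
The vector $u$ is parallel to $s_+$. The vector $\hat u$ is a positive multiple of $G^{-1}e_2$, the direction that would be used without dilation. Thus $v^Tu\ge v^T\hat u>0$. Moreover $\|u-\hat u\|\le(1-\beta^2)b/t\le L\|\hat u\|$, so
$$
u^TG_+^{-1}u\le u^TG^{-1}u\le(1+L\sqrt K)^2\,\hat u^TG^{-1}\hat u .
$$
Define $\hat w$ and $\hat\mu$ from the pair $(G,\hat u/\|\hat u\|)$. The bound $\mu\le w+(1-w)K^2$ did not use cyclicity, so it applies to this pair too. From $\Lambda_{k+2}\ge v^TG_{k+2}v$ we obtain
$$
\frac{\Lambda_{k+2}}{\Lambda_k}-1\ge\frac{L}{(1+L\sqrt K)^2}\Big(\frac w\mu+\frac{\hat w}{\hat\mu}\Big)\ge\frac{2L}{(1+L\sqrt K)^2}\,\varphi\Big(\frac{w+\hat w}{2}\Big),\tag{6}
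$$
where $\varphi(w)=w/(w+(1-w)K^2)$ is increasing and convex on $[0,1]$.

The vectors $G^{1/2}s$ and $G^{1/2}\hat u$ form an orthogonal basis of the plane $G^{-1/2}\operatorname{span}\{e_1,e_2\}$. Hence $w+\hat w$ is the squared length of the projection of $v$ on that plane. The plane contains $z=\Lambda^{1/2}G^{-1/2}(v_1e_1+v_2e_2)$, which satisfies
$$
v^Tz=P,\qquad \|z\|^2\le KP,\qquad \|v-z\|^2\le K(1-P).
$$
Therefore
$$
w+\hat w\ge\max\{P/K,\;1-K(1-P)\}.\tag{7}
$$

Next we show that $P$ is usually close to 1. By Propositions 2.3 and 2.4, the numbers
$$
J'=\log\frac{\tilde P}{P},\qquad J''=\log\frac{P_+/\delta_+}{\tilde P/\tilde\delta},\qquad J'''=\log\frac{\tilde\delta}{\delta_+}
$$
are nonnegative, and
$$
J'\,(e^{J''}-1)\ge\frac{4\tau(1-\tilde P)^2}{K\tilde P}.\tag{8}
$$
Their sum $J$ is at most $\log(P_+/\delta_+^2)-\log(P/\delta^2)+4L$. Since $P/\delta^2\le K^2$, the averages of $J_k$ have upper limit at most $4L$. Call $k$ *quiet* if $J_k+J_{k+1}\le L^{2/3}$. The other indices have upper density at most $8L^{1/3}$.

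Let $k$ be quiet. Because $\log(P_+/\tilde P)=J''-J'''$, the logarithms of $P_k,\tilde P_k,P_{k+1},\tilde P_{k+1}$ differ by at most $L^{2/3}$. By (6) and (7), $\tau_k+\tau_{k+1}\ge cLP_k$. Hence some $j\in\{k,k+1\}$ has $\tau_j\ge cL\tilde P_j$. At that step, (8) gives $L(1-\tilde P_j)^2\le CL^{4/3}$. It follows that $1-P_k\le CL^{1/6}$. Using (6) and (7) again,
$$
\tau_k+\tau_{k+1}\ge2L\big(\varphi(\tfrac12)-CL^{1/6}\big).
$$
Since $\varphi(\frac12)=1/(1+K^2)$ and all $\tau_k\ge0$, averaging over $k$ and applying (2) completes the proof. □

We turn to upper bounds. Put $\omega=\alpha^{2/n}$, and call a run *self-similar* if its initial pair satisfies
$$
G_+=\omega QGQ^T,\qquad s_+=Qs
$$
for some orthogonal matrix $Q$. The iteration commutes with scaling and with orthogonal changes of basis, so any such pair generates a run. Along it, both $\kappa=\kappa(A_k)$ and $\varrho=f(x_{k+1})/f(x_k)\in(0,1)$ are constant.

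The construction below uses the standard secular equation for a rank-one update [Gol73]. The idea of solving the resulting equations by convex minimization is borrowed from Stieltjes' treatment of zeros of polynomials [Sze75, Section 6.7] and from Yang and Yang [YY69].

**Theorem 2.7** *A self-similar run exists for every $n\ge3$ and every $\gamma\in(0,1)$.*

**Proof** Consider numbers $g_i=e^{\xi_i}$ satisfying
$$
\omega g_i<g_{i+1}\quad(i<n),\qquad g_{n-1}<1<g_n.\tag{9}
$$
Let $G=\operatorname{diag}(g_i)$. Define $\sigma>0$ and a unit vector $s$ with positive coordinates by
$$
\sigma s_i^2=(\omega-1)g_i\prod_{j\ne i}\frac{g_i-\omega g_j}{g_i-g_j}.
$$
The right sides are positive by (9). Partial fractions give
$$
\prod_i\frac{z-\omega g_i}{z-g_i}=1-\sigma s^T(zI-G)^{-1}s,
$$
so $G_+=G+\sigma ss^T$ has eigenvalues $\omega g_i$. Its determinant is $\alpha^2\det G$, so $\sigma$ has the value that the iteration prescribes.

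The reciprocal of the last display equals $1+\sigma s^T(zI-G_+)^{-1}s$. Taking residues, we find that the coordinates $\tilde s_i$ of $s$ in an eigenbasis of $G_+$ satisfy
$$
\frac{s_i^2}{\tilde s_i^2}=\omega^{n-1}\exp\Big(-\sum_{j\ne i}\phi(\xi_i-\xi_j)\Big),\qquad \phi(u)=\log\frac{\omega e^u-1}{e^u-\omega}.
$$
The function $\phi$ is odd, and $\phi'<0$ on its domain $|u|>\log\omega$. Suppose that for some $\nu$,
$$
N_i:=\sum_{j\ne i}\phi(\xi_i-\xi_j)+2\log|1-e^{-\xi_i}|=\nu\qquad(i=1,\dots,n).\tag{10}
$$
Then
$$
s_i^2=\omega^{n-1}e^{-\nu}\,\tilde s_i^2(1-1/g_i)^2.\tag{11}
$$
The squared coordinates of $s_+$ in the eigenbasis of $G_+$ are proportional to $\tilde s_i^2(1-\theta/(\omega g_i))^2$. So it suffices to satisfy (10) together with $\theta=\omega$.

Fix $\xi_n>0$ and $\nu\in\mathbf R$. On the open convex set of points $(\xi_1,\dots,\xi_{n-1})$ allowed by (9), consider
$$
\nu\sum_{i<n}\xi_i-\sum_{i<j\le n}\int_{\log\omega}^{\xi_j-\xi_i}\phi(u)\,du+2\sum_{i<n}\int_{\xi_i}^0\log(e^{-u}-1)\,du .
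$$
Its partial derivatives are $\nu-N_i$. Its Hessian is strictly diagonally dominant, with positive diagonal and negative off-diagonal entries. The Hessian is therefore positive definite, with an entrywise nonnegative inverse. The function extends continuously to the closure of its domain and grows quadratically at infinity. At any boundary point, its directional derivative towards an interior point is $-\infty$. Hence it has a unique minimizer, which is interior and solves the first $n-1$ equations in (10).

By the implicit function theorem, the minimizer is smooth in $(\xi_n,\nu)$, and each coordinate is nonincreasing in $\nu$. Consequently $\nu-N_n$ has derivative at least 1 with respect to $\nu$. Thus, for each $g_n>1$, the full system (10) has a unique solution, which depends continuously on $g_n$.

It remains to choose $g_n$. For large $g_n$ we have $\theta>\sigma=(\omega-1)\sum_ig_i>\omega$. Now let $g_n=1+\varepsilon\le\sqrt\omega$, and suppose that $\theta\ge\omega$. Since $\theta=\omega\sum_i\tilde s_i^2g_i$, we get $\sum_{i<n}\tilde s_i^2(1-g_i)\le\varepsilon$. By (1) and (11),
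$$
\beta^4\le t^2\le\sum_is_i^2g_i^2\le\omega^{n-1}e^{-\nu}(\varepsilon+\varepsilon^2),
$$
so $e^\nu=O(\varepsilon)$. But $g_i\le\omega^{-1/2}$ for $i<n$, and summing (10) gives
$$
e^{n\nu}=\prod_i(1-1/g_i)^2\ge(\sqrt\omega-1)^{2n-2}\varepsilon^2/\omega .
$$
As $n\ge3$, these bounds are incompatible for small $\varepsilon$. Hence $\theta<\omega$ when $g_n$ is close to 1, and by continuity $\theta=\omega$ for some $g_n$. □

We can estimate these runs without solving (10).

**Theorem 2.8** *Put $\Gamma=1/(1-\sqrt{\gamma(2-\gamma)})$. Every self-similar run satisfies*
$$
\kappa\le\Gamma(1+\sqrt n)\qquad\text{and}\qquad \frac1\kappa\le1-\varrho\le\frac{4\Gamma}{\kappa}.
$$
*For fixed $n\ge3$ and any choice of self-similar runs with $\gamma\to0$,*
$$
\kappa\to\sqrt{n-1}\qquad\text{and}\qquad \varrho\to\Big(\frac{\sqrt{n-1}-1}{\sqrt{n-1}+1}\Big)^2 .
$$

**Proof** The run is $\kappa$-bounded, so the preceding propositions apply. Scale so that $y=Gs$. Then $y_+=(G_+-\theta I)s$. Put
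$$
d=G_+^{-1}y_+,\qquad q=\|d\|,\qquad p=d^TG_+d/\theta,\qquad \zeta=\theta/\tilde\Lambda\in(0,1).
$$
Self-similarity gives $\varrho=\omega^2q^2$, so $q<1$, and also $p=\omega q^2t/\theta$. Expanding $d^TG_+d$ and using (1), we find
$$
\sigma(1+p)=(1-\beta^2)\theta.\tag{12}
$$

Consider first the largest eigenvalue. We have $\tilde v^Td=(1-\zeta)\tilde v_1$, and by self-similarity this equals $qv_1$. Proposition 2.3(a) gives $v_1\le\tilde v_1$, so
$$
1-\zeta\le q.\tag{13}
$$
The vectors $G_+^{1/2}s$ and $G_+^{1/2}d$ are orthogonal, so Bessel's inequality for $\tilde v$ gives $\tilde w+\tilde w(1-\zeta)^2/p\le1$. By Proposition 2.3(a) and (12),
$$
\frac{1-\beta^2}{n}\le1-\frac1\omega=\frac{\Delta}{\tilde\Lambda}\le\frac{\sigma\tilde v_1^2}{\tilde\Lambda}=\frac{(1-\beta^2)\zeta^2\tilde w}{1+p}.
$$
Therefore
$$
\frac1n\le\frac{\zeta^2p}{(1+p)\big(p+(1-\zeta)^2\big)}\le\Big(\frac{\zeta}{2-\zeta}\Big)^2,\tag{14}
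$$
where the last step is the Cauchy–Schwarz inequality. In particular, $2/\zeta\le1+\sqrt n$.

Now let $g_1$ be the smallest eigenvalue of $G$. The function $\psi(z)=s^T(G-zI)^{-1}s$ is positive and increases to infinity on $[0,g_1)$. Evaluating $y_+^T(G_+-zI)^{-1}y_+$ first from $y_+=(G_+-\theta I)s$ and then from $y_+=G_+d$ gives
$$
\frac{(\theta-z)^2\psi(z)}{1+\sigma\psi(z)}-(\theta-z)=p\theta+q^2z+\frac{q^2z^2}{\omega}\psi\Big(\frac z\omega\Big)\le p\theta+z+q^2z^2\psi(z).
$$
By continuity, some $z\in(0,g_1)$ satisfies $\theta-z=qz(1+\sigma\psi(z))$. For this $z$, the inequality becomes
$$
\big(\theta-(1+q)z\big)^2\le\sigma(1+p)\theta=(1-\beta^2)\theta^2 .
$$
Hence $g_1\ge\theta/(\Gamma(1+q))$. Since $\Lambda\le\theta/\zeta$,
$$
\kappa\le\frac{\Gamma(1+q)}{\zeta}\le\Gamma(1+\sqrt n).\tag{15}
$$

The classical steepest descent bound [Lue84] states that $\sqrt\varrho\le(\kappa-1)/(\kappa+1)$, which gives $1-\varrho\ge1/\kappa$. In the other direction, (13) and (15) give $1-\varrho\le1-q^2\le2\zeta\le4\Gamma/\kappa$.

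Finally, let $\gamma\to0$ with $n$ fixed, and let $(\bar\kappa,\bar q,\bar\zeta)$ be any cluster point of the bounded family $(\kappa,q,\zeta)$. Along the corresponding sequence, $\omega$, $\theta/t$ and $\Gamma$ tend to 1, while $\varrho$ and $p$ tend to $\bar q^2$. The steepest descent bound gives $\bar q<1$, and together with (15) and (13) it gives
$$
\frac{1+\bar q}{1-\bar q}\le\bar\kappa\le\frac{1+\bar q}{\bar\zeta}\le\frac{1+\bar q}{1-\bar q}.
$$
So equality holds throughout. By Theorem 2.6, $\bar\kappa\ge\sqrt{n-1}>1$, and hence $\bar q>0$. We may therefore pass to the limit in the first inequality of (14):
$$
\frac1n\le\frac{(1-\bar q)^2}{2(1+\bar q^2)}=\frac1{1+\bar\kappa^2}.
$$
Thus $\bar\kappa=\sqrt{n-1}$, and both limits follow. □

Our main result is now a matter of collecting the bounds.

**Theorem 2.9** *For the r-algorithm with exact line search on strictly convex quadratics, with $n\ge3$ and $\gamma\in(0,1)$,*
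$$
c(\gamma)\sqrt n\le\kappa_*(n,\gamma)\le\frac{1+\sqrt n}{1-\sqrt{\gamma(2-\gamma)}}.
$$
*For each fixed $n\ge3$, $\kappa_*(n,\gamma)\to\sqrt{n-1}$ as $\gamma\to0$. Moreover, $\inf_\gamma\kappa_*(n,\gamma)\to\infty$ as $n\to\infty$.*

**Proof** The first two assertions follow from Theorems 2.5–2.8. For the third, suppose that for one fixed $K$ there are $K$-bounded runs in arbitrarily high dimensions, with $\gamma$ allowed to vary. The quotient $y^TG_+y/y^TGy$ takes both values 1 and $\alpha^2$, so $\alpha^2\le\kappa(G)\kappa(G_+)\le K^2$. Thus $\gamma$ stays away from 1. For large $n$, Theorem 2.6 keeps it away from 0. Theorem 2.5 then bounds $n$, a contradiction. □

## 3 Concluding Remarks

Any constant $\rho(n,\gamma)$ of the kind conjectured in [BLO08] is at least $\kappa_*(n,\gamma)$, even if the conjecture is restricted to generic initial data. For $n\ge3$ it therefore cannot tend to 1 as $\gamma\to0$, and no tuning of $\gamma$ keeps it bounded as the dimension grows.

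A large condition number need not make an individual run slow. The self-similar runs, however, are as slow as their conditioning suggests: for fixed $\gamma$, Theorems 2.5 and 2.8 give $1-\varrho=\Theta(n^{-1/2})$.

We have not determined the sharp coefficient of $\sqrt n$ for fixed $\gamma$, nor whether $\kappa_*(n,\gamma)\ge\sqrt{n-1}$ for every $\gamma$. Our results also leave open whether the condition numbers of a typical run stay bounded.
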